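\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Conditional quantum one-time pad from a single decoupling estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that Alice holds the $A$ systems, and Bob the $BE$ systems, of many
copies of a finite-dimensional state $\rho_{ABE}$. Alice wants to send Bob a
message over a noiseless quantum channel and keep it from Eve, who sees both the
transmission and the $E$ systems. Sharma, Wakakuwa, and Wilde showed that the
best rate with vanishing error and leakage is the conditional quantum mutual
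information $I(A;B|E)$. We give a simpler proof of their theorem. Alice applies
one fixed unitary, discards some of her qubits, and performs superdense coding
on some of the others. Security and reliability are then two instances of one
standard decoupling estimate, which we prove in full by counting Pauli strings.
The proof needs no packing lemma, covering lemma, type decomposition, or
expurgation. It also recovers the secret-sharing extension of the theorem, and
it shows that $H(A)-\frac12 I(A;E)$ transmitted qubits per copy suffice.
\end{abstract}

\maketitle

\textit{Introduction}---This paper gives a short proof of the coding theorem for
the conditional quantum one-time pad, a task introduced by Sharma, Wakakuwa, and
Wilde \cite{SWW}. The resource is a large number $n$ of copies of a
finite-dimensional state $\rho_{ABE}$. Alice turns her systems $A^n$ and a
message $m$ into a system $A'$, which she transmits. Two things are required for
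every $m$, up to errors that vanish as $n$ grows:
\begin{enumerate}
\item Bob, who ends up with $A'B^nE^n$, can identify $m$;
\item the state of $A'E^n$, which Eve can see, does not depend on $m$.
\end{enumerate}
The theorem of \cite{SWW} is that the best rate is the conditional quantum
mutual information (CQMI)
\begin{equation}
I(A;B|E)_\rho\equiv H(A|E)_\rho-H(A|BE)_\rho .
\end{equation}
Here $H(A|E)\equiv H(AE)-H(E)$, $H$ is the von Neumann entropy, and logarithms
are binary. The case of trivial $E$ is due to Schumacher and Westmoreland
\cite{SW06}.

The converse takes a few lines, and the work lies in achievability. The proof in
\cite{SWW} builds a wiretap code. It decomposes $A^n$ into type classes and
draws a random unitary for each pair of a message and a local key. The packing
lemma then gives reliability, and the covering lemma, which rests on an operator
Chernoff bound, gives security. A union bound and an expurgation finish the
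argument.

Later work offers ways to shorten this. Wakakuwa's multiple-access extension
\cite{Wak22} draws the unitaries copy by copy, so that the encoding needs no
type classes. The same is true of the private dense coding of Wu, Long, and
Hayashi \cite{WLH}, in a closely related model. There are also simpler or
sharper packing and covering bounds \cite{Cheng,CG}, and wiretap codes built
from position-based coding and convex splitting \cite{Wil17,QSW,Wil26}. All of
these routes need two coding bounds, one for Bob and a different one for Eve.
Closest to our approach is that of Brand\~ao and Oppenheim \cite{BO12,BO13}, for
a one-time pad in which Bob does not hold $E$. They obtain privacy by
decoupling, but then call on \cite{SW06}, and through it on the
Holevo--Schumacher--Westmoreland theorem, to carry the message.

The proof given here needs one bound. The idea can be read off from a symmetric
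formula for the CQMI. If $\psi_{ABEF}$ purifies $\rho_{ABE}$, then
$H(ABE)=H(F)$ and $H(BE)=H(AF)$, so that
\begin{equation}
I(A;B|E)=H(A|E)+H(A|F). \label{eq:dual}
\end{equation}
After a random unitary, Alice divides her qubits into three registers $K$, $L$,
and $T$. She makes $K$ large enough that $LT$ looks like noise to the holder of
$E$, and $T$ large enough that $LK$ looks like noise to the holder of $F$. By
\eqref{eq:dual}, about $\frac n2 I(A;B|E)$ qubits remain for $L$. She discards
$K$, writes her message on $L$ as a Pauli string, and sends $LT$. The first
property hides the message from Eve. The second means that $L$ is maximally
entangled with Bob's other systems, so that he reads two bits from each of its
qubits. All messages behave identically, and so there is nothing to expurgate.

The ingredients are known. The decoupling estimate comes from \cite{HOW,ADHW},
and Pauli expansions have been used for such estimates before, for example in
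\cite{BF}. Splitting a system into three by one unitary that meets two
decoupling conditions is the device that Ye, Bai, and Wang \cite{YBW} used for
state redistribution \cite{DY}; see also \cite{Opp}. Obtaining a decoder from
Uhlmann's theorem is a standard step \cite{SW02}, as is superdense coding
\cite{BW}. Our contribution is to show that these give the whole achievability
part of the theorem of \cite{SWW}, with no wiretap code. We prove the decoupling
estimate as well, so that achievability relies only on the weak law of large
numbers, the invariance of the Haar measure, elementary norm inequalities, and
Uhlmann's theorem.

Below we define the task, state the theorem, and prove achievability in full. We
then turn to quantum messages and to secret sharing. The supplementary material
states the textbook facts (P1)--(P4) that we use and gives the converse, which
is essentially that of \cite{SWW}.

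\textit{Conditional quantum one-time pad}---We use the definitions of
\cite{SWW}. All systems are finite dimensional. An $(n,M,\varepsilon,\delta)$
protocol consists of channels $\mathcal{E}^m_{A^n\to A'}$ and a measurement
$\{\Lambda^m\}_m$ on $A'B^nE^n$, where $m\in\{1,\dots,M\}$ and $A'$ may have any
size. The states $\omega^m\equiv\mathcal{E}^m(\rho_{ABE}^{\otimes n})$ must
satisfy, for one state $\sigma_{A'E^n}$ and for all $m$,
\begin{align}
\tr\{\Lambda^m\omega^m_{A'B^nE^n}\}&\geq1-\varepsilon,\label{eq:rel}\\
\tfrac12\Vert\omega^m_{A'E^n}-\sigma_{A'E^n}\Vert_1&\leq\delta.\label{eq:sec}
\end{align}
A rate $r$ is achievable if, whenever $\varepsilon,\delta\in(0,1)$ and
$\gamma>0$, such protocols with $M\geq2^{n(r-\gamma)}$ exist for all large $n$.
(Surplus messages can always be dropped.) The capacity is the supremum of the
achievable rates.

\begin{theorem}[Sharma--Wakakuwa--Wilde]\label{thm:main}
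Every finite-dimensional state $\rho_{ABE}$ has conditional one-time pad
capacity $I(A;B|E)_\rho$.
\end{theorem}

We write $\pi_C$ for the maximally mixed state of a system $C$, and we omit
identity factors. A Pauli string on $q$ qubits is one of the $4^q$ tensor
products of $\id,\sigma_x,\sigma_y,\sigma_z$. These are Hermitian unitaries with
$\tr\{WW'\}=2^q\delta_{W,W'}$.

\textit{Achievability of CQMI for conditional one-time pad}---We begin with the
estimate that will be used twice.

\begin{lemma}[Decoupling]\label{lem:dec}
Fix a state $\rho_{AR}$ and $\eta>0$. For each large $n$, regard $A^n$ as a
subspace of a register $S=CD$ of $q=c+d\geq1$ qubits, where $C$ has $c$ qubits,
$D$ has $d$ qubits, and
\begin{equation}
c-d\leq n[H(A|R)_\rho-3\eta].\label{eq:size}
\end{equation}
Let $\tau\equiv\rho_{AR}^{\otimes n}$, and let $U$ be a Haar-random unitary on
$S$. Then, as $n\to\infty$,
\begin{equation}
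\E\,\big\Vert\tr_D\{U\tau U^\dag\}-\pi_C\otimes\tau_{R^n}\big\Vert_1\to0.
\label{eq:dec}
\end{equation}
\end{lemma}

\noindent\textit{Proof.} For any operator $Y$ on $SR^n$, set
\[
\Delta(Y)\equiv\tr_D\{Y\}-\pi_C\otimes\tr_S\{Y\}.
\]
The operator in \eqref{eq:dec} is $\Delta(U\tau U^\dag)$.

\emph{Step 1: counting Pauli strings.} Expand $Y=2^{-q}\sum_WW\otimes Y_W$ over
the Pauli strings on $S$, where $Y_W\equiv\tr_S\{WY\}$. The trace over $D$
removes the strings that act nontrivially on $D$, and the subtraction in
$\Delta$ removes the identity string. By orthogonality,
\begin{align*}
\Vert Y\Vert_2^2&=2^{-q}\sum_W\Vert Y_W\Vert_2^2,\\
\Vert\Delta(Y)\Vert_2^2&=2^{-c}\sum_{W\neq\id\text{ on }C}\Vert Y_W\Vert_2^2,
\end{align*}
where the second sum runs over the $4^c-1$ non-identity strings supported on
$C$. Now let $Y=UXU^\dag$ for a fixed operator $X$, so that
$Y_W=\tr_S\{U^\dag WUX\}$. The $4^q-1$ non-identity strings are unitarily
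conjugate to one another, since each has eigenvalues $\pm1$ with equal
multiplicities. By Haar invariance, they all have the same value of
$\E\Vert Y_W\Vert_2^2$. By the first identity, this value is at most
$2^q\Vert X\Vert_2^2/(4^q-1)$. The second identity then gives
\begin{equation}
\E\Vert\Delta(UXU^\dag)\Vert_2^2
\leq2^{d}\,\frac{4^c-1}{4^q-1}\Vert X\Vert_2^2
\leq2^{-d}\Vert X\Vert_2^2.\label{eq:var}
\end{equation}

\emph{Step 2: truncation.} Let $P$ project onto the eigenspaces of $\tau$ with
eigenvalue at most $2^{-n[H(AR)-\eta]}$. Let $Q$, acting on $R^n$, project onto
the eigenspaces of $\rho_R^{\otimes n}$ with eigenvalue at least
$2^{-n[H(R)+\eta]}$. The weak law of large numbers, applied to the logarithms of
the eigenvalues, gives $\tr\{P\tau\}\to1$ and $\tr\{Q\tau\}\to1$. Take
$X\equiv QP\tau$, which need not be Hermitian. Since
$\tau-X=(\id-Q)\sqrt\tau\sqrt\tau+Q(\id-P)\tau$, the Cauchy--Schwarz inequality
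(P1) gives
\[
\Vert\tau-X\Vert_1\leq\sqrt{\tr\{(\id-Q)\tau\}}+\tr\{(\id-P)\tau\}\to0.
\]
As $\Vert\Delta(Y)\Vert_1\leq2\Vert Y\Vert_1$ for all $Y$, it is enough to show
that $\E\Vert\Delta(UXU^\dag)\Vert_1\to0$.

We have $\Vert X\Vert_2^2\leq\tr\{P\tau^2\}\leq2^{-n[H(AR)-\eta]}$. Because $Q$
acts only on $R^n$, we also have $\Delta(UXU^\dag)=Q\Delta(UXU^\dag)$, so this
operator has rank at most $2^c\tr\{Q\}\leq2^{c+n[H(R)+\eta]}$. Combining
$\Vert Y\Vert_1^2\leq\operatorname{rank}(Y)\Vert Y\Vert_2^2$ with \eqref{eq:var}
and \eqref{eq:size} yields
\[
\E\Vert\Delta(UXU^\dag)\Vert_1^2\leq2^{c-d-n[H(A|R)-2\eta]}\leq2^{-n\eta},
\]
which proves the lemma.\hfill$\blacksquare$

\medskip

\emph{The code.} Fix $\gamma>0$. We may assume that $\gamma<I(A;B|E)$, since
otherwise a single message suffices. Let $\eta\equiv\gamma/7$, and let
$\ket{\psi}_{ABEF}$ purify $\rho_{ABE}$. Embed $A^n$ in a register $S$ of
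$q\equiv\lceil n\log\dim A\rceil$ qubits, and put
\begin{align}
k&\equiv\big\lceil\tfrac12\big(q-nH(A|E)+3n\eta\big)\big\rceil,\label{eq:k}\\
t&\equiv\big\lceil\tfrac12\big(q-nH(A|F)+3n\eta\big)\big\rceil,
\end{align}
and $\ell\equiv q-k-t$. Both conditional entropies are at most $H(A)\leq q/n$,
so $k,t\geq0$. By \eqref{eq:dual}, for large $n$,
\begin{equation}
\begin{split}
2\ell&\geq n[I(A;B|E)-6\eta]-4\\
&\geq n[I(A;B|E)-\gamma]>0.
\end{split}\label{eq:rate}
\end{equation}
We can therefore split $S$ into registers $K$, $L$, $T$ of $k$, $\ell$, $t$
qubits. Write $\ket{\theta}\equiv U\ket{\psi}^{\otimes n}$ for a unitary $U$ on
$S$. The choices of $k$ and $t$ ensure \eqref{eq:size} for $(R,D)=(E,K)$ and for
$(R,D)=(F,T)$. By Lemma~\ref{lem:dec}, the sum of the following two norms has a
Haar average $\xi$ that tends to zero. Hence we can fix one $U$ for which
\begin{align}
\Vert\theta_{LTE^n}-\pi_L\otimes\pi_T\otimes\theta_{E^n}\Vert_1&\leq\xi,
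\label{eq:E}\\
\Vert\theta_{LKF^n}-\pi_L\otimes\pi_K\otimes\theta_{F^n}\Vert_1&\leq\xi.
\label{eq:F}
\end{align}
We take $n$ large enough that $\xi\leq1$. Let $W_1,\dots,W_M$ be the $M=4^\ell$
Pauli strings on $L$. To send $m$, Alice applies $U$, discards $K$, applies
$W_m$, and transmits $A'=LT$.

\emph{Security.} Eve's state is $W_m\theta_{LTE^n}W_m$. Conjugation by $W_m$
preserves the trace norm and fixes
$\sigma\equiv\pi_L\otimes\pi_T\otimes\theta_{E^n}$. So \eqref{eq:E} gives
\eqref{eq:sec} for every $m$, with $\delta=\xi/2$.

\emph{Reliability.} The first state in \eqref{eq:F} is purified by
$\ket{\theta}$, and its purifying systems $TB^nE^n$ are all held by Bob. The
second is purified by $\ket{\Phi}_{LL'}\ket{\chi}_{KF^nG}$, where $\Phi$ is
maximally entangled and $\chi$ purifies $\pi_K\otimes\theta_{F^n}$ on a large
enough system $G$. By Uhlmann's theorem (P2), there is an isometry
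$V:TB^nE^n\to L'G$ with $|\bra{\Phi}\bra{\chi}V\ket{\theta}|\geq1-\xi/2$. Thus
\begin{equation}
\bra{\theta}V^\dag\Phi_{LL'}V\ket{\theta}\geq(1-\xi/2)^2\geq1-\xi.
\label{eq:ebits}
\end{equation}
Bob applies $V$ and measures $LL'$ in the Bell basis $\{W_m\ket{\Phi}\}_m$,
which is orthonormal because
$\bra{\Phi}W_mW_{m'}\ket{\Phi}=2^{-\ell}\tr\{W_mW_{m'}\}$. Since $V$ does not
act on $L$, it commutes with $W_m$. For every $m$, the probability of the
correct outcome is therefore exactly the left side of \eqref{eq:ebits}. This
gives \eqref{eq:rel} with $\varepsilon=\xi$.

Since $\xi\to0$ and $\log M=2\ell$ obeys \eqref{eq:rate}, the rate $I(A;B|E)$ is
achievable.\hfill$\blacksquare$

\medskip

It is noted in \cite{SWW} that about $nH(A)$ transmitted qubits are enough.
Schumacher compression \cite{Sch} gives this here too, with a saving. Let $\Pi$
project onto the eigenspaces of $\rho_A^{\otimes n}$ with eigenvalue at least
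$2^{-n[H(A)+\eta]}$, so that $p\equiv\tr\{\Pi\rho_A^{\otimes n}\}\to1$. Give $S$
only $q\equiv\lceil n[H(A)+\eta]\rceil$ qubits. Since $\tr\{\Pi\}\leq2^q$, there
is an operator $J:A^n\to S$ with $J^\dag J=\Pi$. The proof of
Lemma~\ref{lem:dec} applies to $\tau'\equiv J\tau J^\dag/p$ with
$X'\equiv JXJ^\dag$, because $X'=QX'$, $\Vert X'\Vert_2\leq\Vert X\Vert_2$, and
$\Vert\tau'-X'\Vert_1\leq1-p+\Vert\tau-X\Vert_1$. So the code above works,
with the new $q$, for the state $J\ket{\psi}^{\otimes n}/\sqrt p$. Alice obtains
this state with probability $p$ by measuring $\{\Pi,\id-\Pi\}$, and she sends a
fixed state if she fails. This adds at most $1-p$ to $\varepsilon$ and $\delta$.
For large $n$, the number of qubits she transmits is
\begin{equation}
q-k\leq n\big[H(A)-\tfrac12I(A;E)\big],
\end{equation}
where $I(A;E)\equiv H(A)-H(A|E)\geq0$.

\textit{Conditional one-time pad of a quantum message}---Using teleportation
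\cite{BBC} in place of superdense coding achieves the rate $\frac12I(A;B|E)$
found in \cite{SWW} for quantum messages. Let the message be an $\ell$-qubit
register $Z$, in a pure state $\varphi_{Z'Z}$ with a reference $Z'$. Alice
applies $U$, discards $K$, measures $ZL$ in the Bell basis, and sends the
outcome together with $T$. Bob applies $V$ and the Pauli correction on $L'$. By
\eqref{eq:ebits} and the monotonicity of fidelity, he recovers $\varphi$ with
fidelity at least $1-\xi$. If $LTE^n$ were in the state $\sigma$, Alice's
outcome would be uniform and independent of $Z'TE^n$. By \eqref{eq:E}, the joint
state of $Z'$ and Eve's systems is thus within $\xi$, in trace norm, of the
product of $\varphi_{Z'}$ with a fixed state.

\textit{Generalizations}---In the secret-sharing task of \cite{SWW}, the shared
state is $\rho_{AB_1\cdots B_s}$. The message must be decodable from $A'$ and
all of the $B_j^n$. It must also be secure, in the sense of \eqref{eq:sec},
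against $A'\mathcal{B}_i^n$ for each of some given subsets $\mathcal{B}_i$ of
$\{B_1,\dots,B_s\}$. Let $F$ purify the state, and replace $H(A|E)$ in
\eqref{eq:k} by $\min_iH(A|\mathcal{B}_i)$. Apply Lemma~\ref{lem:dec} to $F$ and
to each $\mathcal{B}_i$. A sum of finitely many vanishing averages vanishes, so
one $U$ serves for all of them, and the same code achieves the rate
\begin{multline}
\min_iH(A|\mathcal{B}_i)+H(A|F)\\
=I(A;B_1\cdots B_s)-\max_iI(A;\mathcal{B}_i).
\end{multline}
This is optimal, by the converse part of Theorem~\ref{thm:main} with
$E=\mathcal{B}_i$ for each $i$ in turn. The information scrambling task of
\cite{SWW} is the case $s=2$, $\mathcal{B}_i=\{B_i\}$.

\textit{Conclusion}---We have reproved that the conditional one-time pad
capacity of a finite-dimensional state is its CQMI. The two requirements of the
task follow from one decoupling condition, imposed once on Eve's system and once
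on the purifying system, and these account for the two terms in \eqref{eq:dual}.
Like the original proof, ours shows that good protocols exist and makes no claim
about their computational efficiency.

\onecolumngrid
\appendix

\vspace{0.4in}
\begin{center}
{\Large\bf Supplementary material}
\end{center}

\section{Preliminaries}

We state here the standard facts that are used without proof; see \cite{Book}
for background. Achievability uses (P1) and (P2), and the converse uses (P3) and
(P4). None of them is a coding theorem.

\begin{enumerate}
\item[(P1)] \emph{Norms.} Let $\Vert Y\Vert_1\equiv\tr\sqrt{Y^\dag Y}$ and
$\Vert Y\Vert_2^2\equiv\tr\{Y^\dag Y\}$. For all operators, Hermitian or not,
the Cauchy--Schwarz inequality gives
$\Vert XY\Vert_1\leq\Vert X\Vert_2\Vert Y\Vert_2$, and hence
$\Vert Y\Vert_1^2\leq\operatorname{rank}(Y)\Vert Y\Vert_2^2$. Neither norm
increases under multiplication by an operator of operator norm at most one. The
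trace norm does not increase under a partial trace.

\item[(P2)] \emph{Uhlmann's theorem} \cite{Uhl}, with the Fuchs--van de Graaf
inequality \cite{FvG}. For pure states $\theta_{CD}$ and $\phi_{CD'}$ with
$\dim D'\geq\dim D$, there is an isometry $V:D\to D'$ such that
\begin{equation}
|\bra{\phi}V\ket{\theta}|=\big\Vert\sqrt{\theta_C}\sqrt{\phi_C}\big\Vert_1
\geq1-\tfrac12\Vert\theta_C-\phi_C\Vert_1 .
\end{equation}

\item[(P3)] \emph{Data processing} \cite{LR} \emph{and Fano's inequality.} A
channel acting on $D$ cannot decrease $H(C|D)$. If $C$ is classical and can be
guessed by a measurement of $D$ with error probability at most $\varepsilon$,
then $H(C|D)\leq\varepsilon\log\dim C+1$.

\item[(P4)] \emph{Continuity of conditional entropy} \cite[Lemma~2]{Win}. If the
states $\omega_{CD}$ and $\omega'_{CD}$ are classical on $C$ in the same basis
and $\frac12\Vert\omega-\omega'\Vert_1\leq\delta\leq1$, then
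\begin{equation}
|H(C|D)_\omega-H(C|D)_{\omega'}|
\leq\delta\log\dim C+(1+\delta)\,h_2\!\left(\frac{\delta}{1+\delta}\right)
\leq\delta\log\dim C+2,
\end{equation}
where $h_2$ is the binary entropy.
\end{enumerate}

\section{Optimality of CQMI for conditional one-time pad}

For completeness we give the converse of \cite{SWW} in condensed form. Take any
$(n,M,\varepsilon,\delta)$ protocol and run it on a uniform message stored in a
register $\hat M$. The resulting state
\begin{equation}
\omega_{\hat MA'B^nE^n}\equiv\frac1M\sum_{m=1}^M\ket{m}\bra{m}_{\hat M}\otimes
\omega^m_{A'B^nE^n}
\end{equation}
is the image of $\rho_{ABE}^{\otimes n}$ under a channel $A^n\to\hat MA'$. By
\eqref{eq:sec}, its marginal on $\hat MA'E^n$ is within normalized trace
distance $\delta$ of $\pi_{\hat M}\otimes\sigma_{A'E^n}$. So (P4) gives the
first of the following bounds, while \eqref{eq:rel} and Fano's inequality give
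the second:
\begin{equation}
H(\hat M|A'E^n)_\omega\geq(1-\delta)\log M-2,\qquad
H(\hat M|A'B^nE^n)_\omega\leq\varepsilon\log M+1 .
\end{equation}
Subtracting, and using the symmetry of the CQMI in its first two arguments, we
obtain
\begin{align}
(1-\varepsilon-\delta)\log M-3&\leq I(\hat M;B^n|A'E^n)_\omega\\
&=H(B^n|A'E^n)_\omega-H(B^n|\hat MA'E^n)_\omega\\
&\leq H(B^n|E^n)_{\rho^{\otimes n}}-H(B^n|A^nE^n)_{\rho^{\otimes n}}
=nI(A;B|E)_\rho .
\end{align}
The last inequality applies data processing to each term: to the discarding of
$A'$ in the first, and to the channel $A^n\to\hat MA'$ in the second. Divide by
$n$, let $n\to\infty$, and then let $\varepsilon,\delta,\gamma\to0$. It follows
that no rate above $I(A;B|E)_\rho$ is achievable. Together with the
achievability proof in the main text, this proves
Theorem~\ref{thm:main}.\hfill$\blacksquare$

\end{document}
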